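# The Limits of Tweedie's Formula in Dynamic Panels with Heterogeneous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tweedie's formula delivers the oracle forecast in a short Gaussian panel without deconvolution, provided that the feedback from outcomes to covariates does not depend on the individual effect. This paper determines the cost of removing that restriction. We consider a discrete covariate whose probabilities are a time-invariant function of the current outcome and the individual effect, bounded away from zero and Hölder smooth of order $s$ in the effect. With $N$ units, $T\ge2$ periods, and known common parameters, the minimax compound regret is of exact order $N(\ln N)^{-sT}$ under tail and continuity conditions. The lower bound holds with a binary covariate and a known Gaussian correlated random effects distribution. Even analytic feedback does not permit a polynomial rate. The upper bound allows for estimated common parameters. If the covariate also depends on its own lag and $T\ge3$, it holds with $T$ replaced by $T-1$ for a binary covariate and by $\lceil T/2\rceil$ otherwise. These two exponents are sharp at a unit root.

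JEL classification: C11, C14, C23, C53

Key words: Deconvolution, Empirical Bayes, Feedback, Minimax Regret, Panel Data, Ratio Optimality

## 1 Introduction

The goal of this paper is to find out how far empirical Bayes forecasting of short time series extends when units respond to their own past outcomes. A bank may cut its dividend after a weak year, or a worker may enroll in training after a fall in earnings. Such decisions plausibly depend on permanent characteristics that the unit knows and the forecaster does not.

More specifically, we consider the model
$$
Y_{it}=\lambda_i+\rho Y_{it-1}+\beta X_{it-1}+U_{it},\qquad i=1,\dots,N, \tag{1}
$$
with Gaussian shocks and a discrete predetermined covariate $X_{it}$. The task is to predict $Y_{iT+1}$ from data up to period $T$. The benchmark is an oracle that knows the data-generating process and replaces $\lambda_i$ by its posterior mean. The regret of a predictor is its excess mean-squared error, summed over units.

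Liu, Moon, and Schorfheide (2017), henceforth LMS, express the oracle forecast through the cross-sectional density of a sufficient statistic (their Theorem 4.2). This version of Tweedie's formula avoids deconvolution. It relies on their Assumption 2.1(iii), under which the distribution of $X_{it}$ given the history does not involve $\lambda_i$. We refer to this as homogeneous feedback. Without any restriction on feedback, the oracle forecast is not identified. We therefore let the feedback rule depend on $\lambda_i$ but require it to be stable over time.

Our paper makes three contributions, under regularity conditions stated in Section 2. First, we prove a lower bound. If the rule is $s$-smooth in $\lambda_i$ and $T\ge2$, every predictor has worst-case regret of order at least $N(\ln N)^{-sT}$. In our example the common parameters and the distribution of the effects are known, so the regret under homogeneous feedback would be zero. Moreover, every sequence of predictors has regret at least $N^{1-o(1)}$ along a subsequence, under some fixed analytic rule.

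Second, we show that the bound is attained when the rule depends on the effect and the current outcome. The squared-error rate for recovering an $s$-smooth function by Gaussian deconvolution is $(\ln N)^{-s}$. The regret per unit is the $T$-th power of this rate, because the only part of the forecast that cannot be learned at a polynomial rate is a product of $T$ approximation errors.

Third, we allow the covariate to depend on its own lag. For $T\ge3$ we obtain the power $T-1$ for a binary covariate and $\lceil T/2\rceil$ for a covariate with three or more values. Neither can be improved when $\rho=1$.

Our paper is related to several strands of the literature. Ratio optimality was studied for a vector of means by Brown and Greenshtein (2009) and Jiang and Zhang (2009). LMS establish it for the dynamic panel model without covariates. In the vector-of-means problem with a sub-Gaussian prior, the regret is bounded by a power of $\ln N$. For compactly supported priors its exact order is $(\ln N/\ln\ln N)^2$; see Polyanskiy and Wu (2021) and Chen and Wu (2026). Botosaru and Liu (2025) and Song, Lee, and Ng (2026) give empirical Bayes guarantees for richer panel models. Xie (2026) finds logarithmic minimax rates for posterior quantiles. In our setting a logarithmic rate arises already for the posterior mean.

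Work on feedback has concentrated on common parameters and average effects; see Chamberlain (2022), Bonhomme, Dano, and Graham (2025), and the survey by Bonhomme (2025). Hu and Shum (2012) use a Markov structure to identify dynamic models with latent variables. Ignatiadis, Saha, Sun, and Muralidharan (2023) hold out one of several replicates and match an oracle that uses the remaining ones. Our problem has a similar gap: the last observation is the one that is difficult to use.

The proofs draw on three existing ideas. Oscillating perturbations are standard in deconvolution (Carroll and Hall, 1988; Fan, 1991; Fan and Truong, 1993). Distinct mixtures can generate the same distribution for a fixed number of replicates (Vandermeulen and Scott, 2019). Remainders of product form underlie doubly robust and higher-order estimation (Robins, Li, Tchetgen, and van der Vaart, 2008).

Section 2 introduces the model and Section 3 defines the criteria. Section 4 constructs a predictor, Section 5 states the bounds, and Section 6 concludes. Proofs are in the Appendix.

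## 2 A Dynamic Panel Forecasting Model with Feedback

The covariate takes values in $\{0,\dots,K-1\}$, where $K\ge2$. The vector $\theta=(\rho,\beta,\sigma)$ lies in a known compact set $\Theta\subset\mathbb R^2\times(0,\infty)$. We observe $\mathcal Y_i=(Y_i^{0:T},X_i^{0:T})$ for each unit and hold $T$ fixed.

**Assumption 2.1.**

(i) The units are iid, and $(\lambda_i,Y_{i0},X_{i0})$ has distribution $\pi$.

(ii) Equation (1) holds for $t=1,\dots,T+1$, where $U_{it}\sim N(0,\sigma^2)$ is independent of $(\lambda_i,Y_i^{0:t-1},X_i^{0:t-1})$.

(iii) For $t=1,\dots,T$,
$$\mathbb P(X_{it}=x'\mid\lambda_i,Y_i^{0:t},X_i^{0:t-1})=q(x'\mid\lambda_i,Y_{it},X_{it-1}).$$

**Assumption 2.2.** For given constants $s>0$, $L\ge1$, and $0<\kappa\le1/(2K)$:

(i) $\mathbb E\exp\{(\lambda_i^2+Y_{i0}^2)/L\}\le2$. Shifting $Y_{i0}$ by $u$ changes $\pi$ by at most $L|u|$ in total variation.

(ii) The function $q(x'\mid\lambda,y,x)$ is at least $\kappa$ and is $L$-Lipschitz in $y$.

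(iii) Its derivatives in $\lambda$ up to order $r=\lceil s\rceil-1$ are bounded by $L$. The $r$-th derivative is Hölder continuous in $\lambda$ with exponent $s-r$ and constant $L$.

The marginal distribution of $\lambda_i$ may be discrete or a point mass. We distinguish three cases and attach an integer $m\ge2$ to each.

| Case | Feedback rule | Periods | $m$ |
|---|---|---|---|
| (S) | does not depend on $X_{it-1}$ | $T\ge2$ | $T$ |
| (B) | may depend on $X_{it-1}$, with $K=2$ | $T\ge3$ | $T-1$ |
| (M) | may depend on $X_{it-1}$, with $K\ge3$ | $T\ge3$ | $\lceil T/2\rceil$ |

Let $\Pi$ be the set of distributions satisfying Assumption 2.2(i). Let $\mathcal Q_s$ be the set of rules, in the case under consideration, satisfying (ii) and (iii). We write $\mathcal Q_0$ if (iii) is dropped.

### 2.1 The Likelihood Function

We omit the unit subscript. Let $\mathbf y=(y^{0:T},x^{0:T})$ denote a history, let $h=(y_0,x_0)$, and put $\tilde y_t=y_t-\rho y_{t-1}-\beta x_{t-1}$. By Assumption 2.2(i), $Y_0$ has a density, so we can write $\pi(d\lambda,dy_0,\{x_0\})=\pi_h(d\lambda)\,dy_0$. With $\phi_\sigma$ the $N(0,\sigma^2)$ density, a history has density
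$$
p(\mathbf y)=\int\ell(\lambda)\prod_{t=1}^Tq(x_t\mid\lambda,y_t,x_{t-1})\,\pi_h(d\lambda),
\qquad \ell(\lambda)=\prod_{t=1}^T\phi_\sigma(\tilde y_t-\lambda). \tag{2}
$$
Integrals over histories include summation over the covariates. Under homogeneous feedback the factors $q$ leave the integral and cancel from the posterior.

The following Gaussian distribution, denoted by $\pi^\theta$, is used in all our examples:
$$
Y_0\sim N(0,1),\qquad \lambda\mid Y_0\sim N(\rho Y_0/\sigma^2,\,1).
$$
We set $X_0=1$ in case (M) with even $T$, and $X_0=0$ otherwise. Under $\pi^\theta$ and the baseline rule $q\equiv1/K$, the posterior density is proportional to $\exp(-A\lambda^2/2+\lambda S/\sigma^2)$, where
$$
A=1+\frac T{\sigma^2},\qquad S=(1-\rho)\sum_{t=1}^Ty_t+\rho y_T-\beta\sum_{t=0}^{T-1}x_t. \tag{3}
$$
The correlation between $\lambda$ and $Y_0$ is chosen so that $y_0$ drops out of $S$.

### 2.2 Identification

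Take $\theta$ as given. For $0\le n\le T-1$ and real $\omega$,
$$
\mathbb E\big[e^{\mathrm i\omega\tilde Y_{n+1}}\mid Y^{0:n},X^{0:n}\big]
=e^{-\sigma^2\omega^2/2}\,\mathbb E\big[e^{\mathrm i\omega\lambda}\mid Y^{0:n},X^{0:n}\big]. \tag{4}
$$
Hence the joint distribution of $\lambda$ and the first $T-1$ periods is identified. In each of our three cases this determines $\pi$ and, almost everywhere, $q$. Time invariance then determines the posterior given the full history.

Some restriction on the last period is needed. Start from the baseline and let $\mu_0=S/(A\sigma^2)$, which does not involve $x_T$. Replace the probabilities of $X_T=0$ and $X_T=1$ by
$$
K^{-1}\big[1\pm\tfrac12\sin(\lambda-\mu_0)\big]\quad\text{and}\quad K^{-1}\big[1\mp\tfrac12\sin(\lambda-\mu_0)\big].
$$
By symmetry of the baseline posterior, both signs generate the same distribution of histories. When $X_T=0$, however, the posterior means are $\mu_0\pm e^{-1/(2A)}/(2A)$. For $T=1$ this rule depends only on $(\lambda,y_1)$, which explains the requirement $T\ge2$.

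## 3 Decision-Theoretic Foundation

Let $\mu(\mathbf y)$ and $v(\mathbf y)$ be the posterior mean and variance of $\lambda$. The oracle forecast is $\mu(\mathcal Y_i)+\rho Y_{iT}+\beta X_{iT}$. A predictor $\widehat Y$, which may use the whole panel, has compound regret
$$
\mathcal R_N(\widehat Y)=\sum_{i=1}^N\mathbb E\big[\big(\widehat Y_{iT+1}-\mu(\mathcal Y_i)-\rho Y_{iT}-\beta X_{iT}\big)^2\big].
$$
Uncertainty about the effects contributes $\mathcal V_N=N\,\mathbb E[v(\mathcal Y_i)]$ to the oracle risk. Following Definition 3.2 of LMS, with all units selected, a predictor is $\epsilon_0$-ratio optimal if
$$
\frac{\mathcal R_N(\widehat Y)}{\mathcal V_N+N^{\epsilon_0}}\longrightarrow0 .
$$
We study how fast this ratio can converge, uniformly over $\Pi\times\mathcal Q_s$.

## 4 Implementation of the Optimal Forecast

### 4.1 Tweedie's Formula with a Spare Period

One version of Tweedie's formula survives heterogeneous feedback. Summing (2) over $x_T$ and differentiating in $y_T$ gives
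$$
\mathbb E[\lambda\mid y^{0:T},x^{0:T-1}]=\tilde y_T+\sigma^2\frac{\partial}{\partial y_T}\ln p(y^{0:T},x^{0:T-1}).
$$
Like (4), this formula needs a period whose covariate is not conditioned on. It handles $T-1$ feedback factors, whereas the oracle uses $T$.

To see how the gap can be narrowed, consider case (S) and write $q_t(\lambda)=q(x_t\mid\lambda,y_t)$. For any functions $r_t$,
$$
\prod_{t=1}^Tq_t=\prod_{t=1}^T(q_t-r_t)-\sum_{J\subsetneq\{1,\dots,T\}}\ \prod_{t\in J}q_t\prod_{t\notin J}(-r_t).
$$
By time invariance, each product over $J$ is also the feedback factor of a shorter history. Suppose the $r_t$ contain only frequencies below a small multiple of $\sqrt{\ln N}$. Then (4) recovers the contribution of the sum at a polynomial rate. What remains is a product of $T$ approximation errors, each of order $(\ln N)^{-s/2}$. The next theorem makes this precise in all three cases.

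**Theorem 4.1.** *Consider case (S), (B), or (M). Let $(\pi,q)$ and $(\pi',q')$ belong to $\Pi\times\mathcal Q_s$ and share the same $\theta\in\Theta$. If their densities satisfy $\|p-p'\|_1\le\delta$ for some $\delta\in(0,1/2]$, then under $p$,*
$$
\mathbb P\Big\{(\mu'-\mu)^2>C\big(\ln(1/\delta)\big)^{-sm}\,v+C\delta^c\Big\}\le C\delta^c .
$$
*The constants $C,c>0$ depend only on $(T,K,s,L,\kappa,\Theta)$.*

### 4.2 A Minimum-Distance Predictor

We split the units into two halves and use each half to build the forecasting rule for the other.

**Assumption 4.2.** For some $\gamma_0>0$, each half provides an estimator $\hat\theta\in\Theta$ with $\mathbb P(\|\hat\theta-\theta\|>N^{-\gamma_0})\le LN^{-\gamma_0}$.

This is the counterpart of Assumption 5.4 in LMS. It holds trivially if $\theta$ is known.

Round $\hat\theta$ to a finite $1/N$-net of $\Theta$. Let $\hat p$ be the histogram of the histories, using cubes of side $N^{-1/(T+3)}$ for the outcomes and a separate cell for each covariate path. Choose $(\hat\pi,\hat q)\in\Pi\times\mathcal Q_s$ whose density under $\hat\theta$ minimizes the $L_1$ distance to $\hat p$, up to $1/N$. Searching over a countable family with $L_1$-dense densities makes this choice measurable. With $\hat\mu$ the implied posterior mean, set
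$$
\widehat Y_{iT+1}=[\hat\mu(\mathcal Y_i)]^{\ln N}+\hat\rho Y_{iT}+\hat\beta X_{iT}, \tag{5}
$$
where $[\,\cdot\,]^a$ denotes truncation to $[-a,a]$. This predictor uses the constants in Assumption 2.2. Its purpose is to show what is attainable, and we make no claim about its computational cost.

## 5 Ratio Optimality under Heterogeneous Feedback

Our main result is the following lower bound.

**Theorem 5.1.** *Fix $\theta$ and let $\pi=\pi^\theta$. Consider case (S) with any $\rho$, or case (B) or (M) with $\rho=1$. There are constants $c,C>0$ such that the following statements hold for every sequence of predictors, including predictors that know $\theta$ and $\pi$.*

*(i) For fixed $s\ge0$ and all large $N$,*
$$\sup_{q\in\mathcal Q_s}\mathcal R_N\ge cN(\ln N)^{-sm}.$$

*(ii) For $s>0$ and any positive sequence $a_N\to0$, there is a single rule $q\in\mathcal Q_s$ under which $\mathcal R_N\ge a_NN(\ln N)^{-sm}$ for infinitely many $N$.*

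*(iii) There is a single rule $q\in\mathcal Q_0$, analytic in $\lambda$ and bounded by one on the strip $|\operatorname{Im}\lambda|<1$, under which $\mathcal R_N\ge N\exp(-C\sqrt{\ln N})$ for infinitely many $N$.*

The constant $c$ may depend on $s$. With $s=0$, part (i) shows that no predictor is uniformly ratio optimal over $\mathcal Q_0$ for any $\epsilon_0\le1$, although the model is identified. Parts (ii) and (iii) show that slow convergence does not require a data-generating process that changes with $N$.

The example compares two rules that oscillate in $\lambda$ at frequencies of order $\sqrt{\ln N}$. In the likelihood, these oscillations average out unless frequencies from different periods cancel. We arrange that the only cancellation that distinguishes the two rules involves $m$ periods. The resulting term is orthogonal to the constant function under the baseline posterior, so it leaves the density of the data unchanged. It is not orthogonal to $\lambda$, so it changes the forecast.

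**Theorem 5.2.** *Suppose that Assumptions 2.1, 2.2, and 4.2 hold in case (S), (B), or (M), with any $\theta\in\Theta$. Then the predictor (5) satisfies*
$$
\mathcal R_N\le C(\ln N)^{-sm}\,\mathcal V_N+CN^{1-c},
$$
*where $C,c>0$ depend only on $(T,K,s,L,\kappa,\Theta,\gamma_0)$.*

Because $\mathcal V_N\le CN$ on $\Pi$, the two theorems combine as follows.

**Corollary 5.3.** *Let $s>0$, let $\theta$ be known, and let $L$ be large enough that $\pi^\theta\in\Pi$. Consider case (S), or case (B) or (M) with $\rho=1$. There is an $\epsilon_*<1$ such that for every $\epsilon_0\in[\epsilon_*,1]$,*
$$
\inf_{\widehat Y}\sup_{\Pi\times\mathcal Q_s}\frac{\mathcal R_N}{N}
\;\asymp\;
\inf_{\widehat Y}\sup_{\Pi\times\mathcal Q_s}\frac{\mathcal R_N}{\mathcal V_N+N^{\epsilon_0}}
\;\asymp\;(\ln N)^{-sm}.
$$

In cases (B) and (M) with $\rho\ne1$, our bounds do not match. These classes contain the rules of case (S), so the minimax regret per unit lies between the orders $(\ln N)^{-sT}$ and $(\ln N)^{-sm}$.

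## 6 Conclusion

Homogeneous feedback allows Tweedie's formula to bypass deconvolution. If a discrete covariate instead follows a stable, $s$-smooth rule in the individual effect and the current outcome, the oracle forecast can still be learned under our regularity conditions. However, the best uniform rate for the regret per unit is $(\ln N)^{-sT}$. Each additional period raises the exponent, but no fixed number of periods restores a polynomial rate. We leave open the exact exponent under state dependence away from the unit root, and whether ratio optimality can be achieved for every $\epsilon_0>0$.

# Appendix: Theoretical Derivations and Proofs

Positive constants $C$ and $c$ may change from line to line. Under Assumption 2.2, the variables $\lambda$ and $Y_0,\dots,Y_T$ are uniformly sub-Gaussian. By Jensen's inequality, so is $\mu(\mathcal Y)$.

## A.1 Proofs for Section 4

Primes on $\pi$, $q$, $p$, $\mu$ and on quantities derived from them refer to the second model. We may assume that $\delta$ is small, since otherwise Theorem 4.1 holds by enlarging $C$. With $c_0>0$ chosen in Lemma A.1, put
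$$
k=c_0\sqrt{\ln(1/\delta)},\qquad\tau=k^{-s},\qquad
\Omega=\Big\{\mathbf y:\max_{0\le t\le T}|y_t|\le k,\ |\mu(\mathbf y)|\le k\Big\}.
$$
Then $\mathbb P(\Omega^c)\le Ce^{-ck^2}\le C\delta^c$. For $\mathbf y\in\Omega$ write $\langle f\rangle=\int f\ell\,d\pi_h$ and $\langle f\rangle'=\int f\ell\,d\pi'_h$. Because $q\ge\kappa$,
$$
\langle1\rangle\le\kappa^{-T}p,\qquad\langle(\lambda-\mu)^2\rangle\le\kappa^{-T}pv. \tag{A.1}
$$

**Walks.** An *edge* $e=(x,t,x')$ consists of an initial state, a date $t\in\{1,\dots,T\}$, and a terminal state. Put $q_e(\lambda)=q(x'\mid\lambda,y_t,x)$. In case (S), edges that differ only in their initial state are identified.

A *walk* is a sequence of edges, each starting where the previous one ends. Its dates must be distinct but may appear in any order. A walk as a subscript denotes the product over its edges, as in $q_w=\prod_{e\in w}q_e$. A walk is *short* if it starts at $x_0$ and has at most $T-1$ edges. The empty walk is short. The observed history defines a walk $w^*$ with $T$ edges, and $p=\langle q_{w^*}\rangle$.

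**Multipliers.** Suppose $f$ satisfies the bounds in Assumption 2.2(iii) with some constant $C$. Then it has an entire *approximant* $f_k$, real on $\mathbb R$, with
$$
\sup_{\mathbb R}|f-f_k|\le C\tau,\qquad|f_k(\zeta)|\le Ce^{k|\operatorname{Im}\zeta|}.
$$
To obtain it, convolve $f$ with $k\psi(k\,\cdot)$, where the Fourier transform of $\psi$ is smooth, even, supported in $[-1,1]$, and equal to one near zero. The first bound follows from Taylor's theorem and the vanishing moments of $\psi$. The second is the standard growth bound for a bounded band-limited function. This construction applies to $q_w$, $q'_w$, and $1/q_e$.

A *multiplier* is $(\lambda-\mu)^j$, with $j\in\{0,1,2\}$, times a polynomial in approximants. Only finitely many such polynomials, determined by $(T,K)$, occur below. On $\Omega$, every multiplier therefore satisfies
$$
|b(\zeta)|\le C(k+|\zeta|)^2e^{Ck|\operatorname{Im}\zeta|}. \tag{A.2}
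$$

Let $u_e$ be the approximant of $1/q_e$, and define
$$
z_e=u_eq_e,\qquad z'_e=u_eq'_e,\qquad d=\max_e|z'_e-1|.
$$
The same $u_e$ is used in both models. On the real line, $|z_e-1|\le C\tau$ and $\kappa/2\le z_e'\le C$.

### A.1.1 Proof of Theorem 4.1

The proof uses three lemmas established in Section A.1.2. Let $w^\circ$ and the integers $c_w$ be as in Lemma A.3. Let $r_0$ be the approximant of $q_{w^\circ}$ and put
$$
r=r_0\sum_{j=0}^{m-1}(1-r_0u_{w^\circ})^j .
$$
Then $1-ru_{w^\circ}=(1-r_0u_{w^\circ})^m=O(\tau^m)$. Evaluating the polynomial identity of Lemma A.3 at $z$ and at $z'$ gives, uniformly in real $\lambda$,
$$
q_{w^\circ}=\sum_{w\text{ short}}c_w\,ru_w\,q_w+O(\tau^m),\qquad
q'_{w^\circ}=\sum_{w\text{ short}}c_w\,ru_w\,q'_w+O(\tau^m+d^m).
$$
By the same lemma, $q_{w^*}$ differs from $\pm q_{w^\circ}$ by a combination of short-walk products, with the same coefficients in both models.

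Multiply by $(\lambda-\mu)^j$, for $j\in\{0,1\}$, and integrate. By Lemma A.1, the short-walk terms of the two models differ by at most $C\eta$. The remainders contribute at most
$$
C\tau^m\langle|\lambda-\mu|^j\rangle+C\langle|\lambda-\mu|^j(\tau^m+d^m)\rangle'.
$$
We bound them using the Cauchy–Schwarz inequality, (A.1), Lemma A.2, and Lemma A.1 for the empty walk. This yields
$$
\big|\langle(\lambda-\mu)^jq_{w^*}\rangle-\langle(\lambda-\mu)^jq'_{w^*}\rangle'\big|
\le C\eta+C(\tau^{2m}p+\eta)^{1/2}(pv^j+\eta)^{1/2}. \tag{A.3}
$$
The left side equals $|p-p'|$ for $j=0$ and $p'|\mu'-\mu|$ for $j=1$.

Let $\gamma$ be the constant in Lemma A.1. The set $\Omega\cap\{\eta>\delta^\gamma p\}$ has probability at most $\delta^{-\gamma}\int_\Omega\eta\le C\delta^\gamma$. On the rest of $\Omega$, (A.3) with $j=0$ gives $p'\ge p/2$ for small $\delta$. Because $\delta^\gamma\le\tau^{2m}$ for small $\delta$, (A.3) with $j=1$ then gives
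$$
(\mu'-\mu)^2\le C\tau^{2m}v+C\delta^\gamma .
$$
Finally, $\tau^{2m}=c_0^{-2sm}(\ln(1/\delta))^{-sm}$. $\blacksquare$

### A.1.2 Three Lemmas

**Lemma A.1.** *If $c_0$ is small enough, there are a constant $\gamma>0$ and a function $\eta\ge0$ with $\int_\Omega\eta\le C\delta^{2\gamma}$ such that, on $\Omega$,*
$$|\langle bq_w\rangle-\langle bq'_w\rangle'|\le\eta(\mathbf y)$$
*for every short walk $w$ and every multiplier $b$.*

**Proof.** A short walk with $n$ edges describes an $n$-period history starting from $h$. Its outcomes are the $y_t$ at the dates of the edges, and its covariates are the terminal states. Let $\ell_w$ be the product of the $n$ Gaussian densities for this history, and define
$$
\nu_w(d\lambda)=\ell_w(\lambda)\big[q_w(\lambda)\pi_h(d\lambda)-q'_w(\lambda)\pi'_h(d\lambda)\big],\qquad
\hat\nu_w(\omega)=\int e^{\mathrm i\omega\lambda}\nu_w(d\lambda).
$$
Since $n+1\le T$, equation (4) applies to both models. Hence the integral of $|\hat\nu_w(\omega)|$ over all $n$-period histories is at most $\min\{2,\delta e^{\sigma^2\omega^2/2}\}$. The dates in $w$ are distinct, and on $\Omega$ the unused outcomes range over $[-k,k]$. For each pattern of dates and states and any $a\in(0,1]$, it follows that
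$$
\int_\Omega|\hat\nu_w(\omega)|\,d\mathbf y\le Ck^T\delta^ae^{a\sigma^2\omega^2/2}. \tag{A.4}
$$

The difference to be bounded is $\int G\,d\nu_w$, where $G=b\ell/\ell_w$. On $\Omega$,
$$
\ell(\lambda)/\ell_w(\lambda)=\exp\{-(T-n)\lambda^2/(2\sigma^2)+A_1\lambda+A_0\},\qquad|A_1|\le Ck,\quad|A_0|\le Ck^2 .
$$
Because $T-n\ge1$, (A.2) implies $|G(\lambda+\mathrm iu)|\le\exp(Ck^2+Cu^2-c\lambda^2)$. Shift the contour in the Fourier integral of $G$ by a small multiple of $\omega$. This bounds the Fourier transform of $G$ by $\exp(C_2k^2-c_2\omega^2)$, where $C_2,c_2>0$ do not depend on $c_0$. By Fourier inversion,
$$
\Big|\int G\,d\nu_w\Big|\le\int e^{C_2k^2-c_2\omega^2}|\hat\nu_w(\omega)|\,d\omega .
$$

Let $\eta$ be the sum of the right side over the finitely many short walks, and take $a=\min\{1,c_2/\sigma^2\}$. By (A.4), $\int_\Omega\eta\le Ck^Te^{C_2k^2}\delta^a$. The claim follows with $c_0^2=a/(4C_2)$ and $\gamma=a/4$. $\blacksquare$

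**Lemma A.2.** *On $\Omega$, $\langle d^{2m}\rangle'\le C(\tau^{2m}p+\eta)$.*

**Proof.** Let $w$ be short, let $f$ be the approximant of $q'_w$, and put $D=u_wf-1$. Then $|D-(z'_w-1)|\le C\tau$. Write $I=\langle D^{2m}\rangle'$. Applying Lemma A.1 to $w$ and to the empty walk,
$$
\begin{aligned}
I&\le\langle D^{2m-1}(z'_w-1)\rangle'+C\tau\langle|D|^{2m-1}\rangle'\\
&\le\langle D^{2m-1}(z_w-1)\rangle+2\eta+C\tau\langle|D|^{2m-1}\rangle'\\
&\le C\tau\langle|D|^{2m-1}\rangle+C\tau\langle|D|^{2m-1}\rangle'+2\eta .
\end{aligned}
$$
Young's inequality gives $C\tau|D|^{2m-1}\le D^{2m}/4+C\tau^{2m}$, with a larger constant on the right. Lemma A.1 gives $\langle D^{2m}\rangle\le I+\eta$ and $\langle1\rangle'\le\langle1\rangle+\eta$. Together with (A.1), these imply $I\le I/2+C(\tau^{2m}p+\eta)$. Therefore
$$
\langle(z'_w-1)^{2m}\rangle'\le C(\tau^{2m}p+\eta). \tag{A.5}
$$

In case (S), every edge is a short walk. In cases (B) and (M), precede $e=(x,t,x')$ by an edge $e_0=(x_0,t_0,x)$ with $t_0\ne t$. Because $T\ge3$, both $(e_0)$ and $(e_0,e)$ are short, and
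$$
|z'_e-1|\le\frac2\kappa\big(|z'_{e_0}z'_e-1|+|z'_{e_0}-1|\big).
$$
Thus (A.5) holds for every single edge. Summing over edges proves the lemma. $\blacksquare$

In the last lemma, we treat the $z_e$ as indeterminates. Let $\mathcal I$ be the ideal generated by the polynomials $z_e-1$. On bounded sets, each element of $\mathcal I^m$ is $O(\max_e|z_e-1|^m)$.

**Lemma A.3.** *There is a walk $w^\circ$ such that $q_{w^*}$ equals $\pm q_{w^\circ}$ plus an integer combination of the $q_w$ with $w$ short. Moreover, there are integers $c_w$ with*
$$
z_{w^\circ}-\sum_{w\text{ short}}c_wz_w\in\mathcal I^m .
$$
*The walk $w^\circ$, the sign, and all coefficients depend only on $x^{0:T}$.*

**Proof.** *Case (S).* Take $w^\circ=w^*$ and expand $\prod_{e\in w^*}(z_e-1)\in\mathcal I^T$. Every proper subset of the edges forms a short walk.

*Case (B).* Call an edge a loop if its two states agree. If $w^*$ consists of loops, the preceding argument applies. Otherwise, let $e^*$ be its first edge that is not a loop. For every later edge $e=(x,t,1-x)$, substitute $q_e=1-q_{(x,t,x)}$ and expand.

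Each resulting term is, up to sign, $q_{e^*}$ times a product of loop probabilities. It corresponds to a walk: take the loops at $x_0$, then $e^*$, then the loops at $1-x_0$. Exactly one term has $T$ edges. Call its walk $w^\circ$, and expand
$$z_{e^*}\prod_{e\in w^\circ,\,e\ne e^*}(z_e-1)\in\mathcal I^{T-1}.$$
Every term other than $z_{w^\circ}$ omits a loop and so belongs to a short walk.

*Case (M).* We prove the following claim for every $j\ge0$. If $w$ is a walk from any state, then modulo $\mathcal I^{j+1}$, $z_w$ is an integer combination of products over walks that start at the same state, use only dates of $w$, and have at most $2j$ edges.

For $j=0$, this holds because $z_w-1\in\mathcal I$. For $j\ge1$, assume the claim for $j-1$ and use induction on the length of $w$. There is nothing to prove if the length is at most $2j$. Otherwise, write $w=(e_1,e_2,\bar w)$. Let $\bar e$ have the initial state of $e_1$ and the date and terminal state of $e_2$. Then
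$$
z_w=(z_{e_1}z_{e_2}-z_{\bar e})\,z_{\bar w}+z_{\bar e}z_{\bar w}.
$$
The second term belongs to a shorter walk. In the first term, the bracket lies in $\mathcal I$. Applying the claim for $j-1$ to $\bar w$ therefore leaves a remainder in $\mathcal I^{j+1}$ and walks with at most $2+2(j-1)$ edges. This proves the claim.

Now take $w^\circ=w^*$ and $j=\lceil T/2\rceil-1$, for which $2j\le T-1$. $\blacksquare$

## A.2 Proofs for Section 5

### A.2.1 Construction of the Example

Let $p_0$ and $\mathbb E_0$ refer to the baseline model with $\pi=\pi^\theta$ and $q\equiv1/K$.

**Active periods.** Define
$$
\chi(x,x')=\begin{cases}
\mathbb I\{x'=0\}-\mathbb I\{x'=1\}&\text{in case (S)},\\
\mathbb I\{x=1\}\big(\mathbb I\{x'=0\}-\mathbb I\{x'=1\}\big)&\text{in case (B)},\\
\mathbb I\{x=0\}\big(\mathbb I\{x'=1\}-\mathbb I\{x'=2\}\big)&\text{in case (M)}.
\end{cases}
$$
In each case $\sum_{x'}\chi(x,x')=0$. Call period $t$ *active* if $\chi_t=\chi(x_{t-1},x_t)\ne0$.

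In case (B), period 1 is inactive because $X_0=0$. In case (M), two consecutive periods cannot both be active, and period 1 is inactive when $T$ is even. Thus in all cases the largest possible number of active periods is $m$. This number is reached with positive probability, and when it is reached, period $T$ is active.

**A function orthogonal to the posterior.** Let $\mathcal L$ be the set of distinct affine functions on $\mathbb R^m$ of the form
$$
o\mapsto(1-\rho)\sum_{l=1}^mo_l+\rho o_j-\beta n,\qquad j\in\{1,\dots,m\},\quad n\in\{0,\dots,KT\}.
$$
Consider a history with $m$ active periods, and let $o=(o_1,\dots,o_m)$ list their outcomes in increasing order. By (3), $S=\Lambda(o)$ for some $\Lambda\in\mathcal L$. In case (S) this holds because all periods are active. In the other cases it holds because $\rho=1$ and period $T$ is active.

Define
$$
P(S,o)=\prod_{\Lambda\in\mathcal L}\big(S-\Lambda(o)\big),\qquad
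M(\lambda,o)=e^{A\lambda^2/2}\,P\Big(-\sigma^2\frac{\partial}{\partial\lambda},\,o\Big)\,e^{-(A+1)\lambda^2/2}.
$$
Integration by parts gives, for every real $S$,
$$
\int M(\lambda,o)\,e^{-A\lambda^2/2+\lambda S/\sigma^2}d\lambda=P(S,o)\int e^{-(A+1)\lambda^2/2+\lambda S/\sigma^2}d\lambda .
$$
For almost every $o$, all roots of $P(\cdot,o)$ are simple. Evaluate this identity and its derivative in $S$ at a root. For almost every history with $m$ active periods, we obtain
$$
\mathbb E_0[M(\lambda,o)\mid\mathbf y]=0,\qquad\mathbb E_0[\lambda M(\lambda,o)\mid\mathbf y]\ne0. \tag{A.6}
$$

**The perturbation.** Expanding $M$ in monomials in $o$ gives
$$
M(\lambda,o)=\sum_{j=1}^JH_j(\lambda)e^{-\lambda^2/2}\prod_{l=1}^mo_l^{n_{lj}},
$$
where the $H_j$ are real polynomials. Let $B_l$ be a smooth function that is positive on $(l,l+1)$ and zero elsewhere. Put
$$
f_{1j}(\lambda,y)=B_1(y)y^{n_{1j}}H_j(\lambda)e^{-\lambda^2/2},\qquad
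f_{lj}(\lambda,y)=B_l(y)y^{n_{lj}}\quad(l\ge2).
$$
Scale the $B_l$ so that $\sum_{l,j}|f_{lj}(\lambda+\mathrm iu,y)|\le e^{u^2}$ for all real $\lambda,u,y$.

For $l\ge2$ and $j\le J$, let the $\omega_{lj}$ be distinct positive integer powers of $2T+1$. Put $\omega_{1j}=\sum_{l\ge2}\omega_{lj}$ and $\bar\omega=\max_{l,j}\omega_{lj}$. For $k\ge1$, define
$$
g_k^\pm(\lambda,y)=\pm\sum_jf_{1j}\cos(k\omega_{1j}\lambda)+\sum_{l\ge2}\sum_jf_{lj}\cos(k\omega_{lj}\lambda).
$$
Then
$$
|g_k^\pm(\lambda+\mathrm iu,y)|\le\exp(u^2+\bar\omega k|u|). \tag{A.7}
$$
On the real line, $g_k^\pm$ is $C$-Lipschitz in $y$, and its $r$-th derivative in $\lambda$ is $O(k^r)$. By interpolation, its Hölder norm of order $s$ in $\lambda$ is at most $Ck^s$.

### A.2.2 Proof of Theorem 5.1

**Lemma A.4.** *There are constants $C_1,c_1,N_0>0$ with the following property. Let $N\ge N_0$, $k=C_1\sqrt{\ln N}$, and $N^{-1/m}\le\tau\le1/4$. Let $g_0(\lambda,y)$ be measurable, entire in $\lambda$, and real for real $\lambda$, with*
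$$
|g_0(\lambda+\mathrm iu,y)|\le\tfrac14\exp\{u^2+k|u|/(2T)\}. \tag{A.8}
$$
*Then every predictor has regret at least $c_1N\tau^{2m}$ under at least one of the two rules*
$$
q^\pm(x'\mid\lambda,y,x)=K^{-1}\big[1+\chi(x,x')\{g_0(\lambda,y)+\tau g_k^\pm(\lambda,y)\}\big].
$$

**Proof.** Both rules sum to one over $x'$ and are at least $1/(2K)$. Put
$$
W^\pm=\prod_{t=1}^T\big[1+\chi_t\{g_0(\lambda,y_t)+\tau g_k^\pm(\lambda,y_t)\}\big],\qquad
I_r^\pm=\mathbb E_0[\lambda^rW^\pm\mid\mathbf y],\quad r=0,1.
$$
Then $p^\pm=p_0I_0^\pm$ and $\mu^\pm=I_1^\pm/I_0^\pm$. Also, $2^{-T}\le I_0^\pm\le2^T$ and $|I_1^\pm|\le C(1+|S|)$.

Expand $W^\pm$ and write each cosine in $g_k^\pm$ as a sum of two exponentials. This produces a bounded number of terms $e^{\mathrm ink\lambda}F(\lambda)$. Here $n$ is an integer, and $F$ is a constant of modulus at most one times a product of at most $T$ factors $g_0$ or $f_{lj}$. Hence
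$$|F(\lambda+\mathrm iu)|\le\exp(Tu^2+k|u|/2).$$

*Step 1: terms with $n\ne0$.* The baseline posterior is Gaussian with precision $A$. Shift the contour of integration by $\mathrm iu$, where $u$ has the sign of $n$ and $|u|=k/(4T+2A)$. This gives
$$
\big|\mathbb E_0[\lambda^re^{\mathrm ink\lambda}F(\lambda)\mid\mathbf y]\big|
\le C(1+|S|+k)^r\exp\{-k|u|/2+(T+A/2)u^2\}.
$$
The exponent equals $-k^2/(16T+8A)$. With $C_1^2=3(16T+8A)$, these terms contribute at most $C(1+|S|)^rN^{-2}$ to $I_r^\pm$.

*Step 2: terms with $n=0$.* A term has $n=\sum_{l\ge2}\sum_ja_{lj}\omega_{lj}$ with integers $|a_{lj}|\le T$. By the choice of frequencies, $n=0$ forces every $a_{lj}$ to vanish. The integer $a_{lj}$ has the same parity as the total number of factors of types $(1,j)$ and $(l,j)$ in the term.

If a term differs between $W^+$ and $W^-$, then for some $j$ it contains an odd number of factors of type $(1,j)$. If also $n=0$, it must contain a factor of type $(l,j)$ for each $l\ge2$. There are at most $m$ active periods, and each contributes at most one factor. The term therefore consists of exactly one factor of each type $(1,j),\dots,(m,j)$ and no factor $g_0$. The supports of the $B_l$ force the factor of type $(l,j)$ to be evaluated at $o_l$.

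The constant term of $\prod_{l=1}^m\cos(k\omega_{lj}\lambda)$ is $2^{1-m}$. Summing over $j$, the terms with $n=0$ contribute
$$
2^{2-m}\tau^m\Big(\prod_{t\text{ active}}\chi_t\Big)\Big(\prod_{l=1}^mB_l(o_l)\Big)M(\lambda,o)
$$
to $W^+-W^-$ if $m$ periods are active. Otherwise they contribute zero.

*Step 3: comparison of the two models.* Steps 1 and 2 and (A.6) yield
$$
|I_0^+-I_0^-|\le CN^{-2},\qquad
\big|I_1^+-I_1^--\tau^m\Gamma(\mathbf y)\big|\le C(1+|S|)N^{-2}.
$$
The bounded function $\Gamma$ does not depend on $N$, $\tau$, or $g_0$, and it is nonzero with positive $p_0$-probability. Since $\tau^m\ge1/N$, for large $N$ we have
$$
\|p^+-p^-\|_1\le CN^{-2},\qquad\int(\mu^+-\mu^-)^2\,p_0\ge c\tau^{2m}.
$$

Fix a unit $i$, and let $p^\pm_{-i}$ be the joint densities of the other $N-1$ histories. Then $\int\min(p^+_{-i},p^-_{-i})\ge1-C/N$. For every real $a$, we have $(a-\mu^+)^2+(a-\mu^-)^2\ge(\mu^+-\mu^-)^2/2$. The two regrets for unit $i$ therefore sum to at least
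$$
\frac12\int\min(p^+_{-i},p^-_{-i})\cdot\int(\mu^+-\mu^-)^2\min(p^+,p^-)\ge c\tau^{2m}.
$$
Summing over $i$ proves the lemma. $\blacksquare$

**Part (i).** Apply Lemma A.4 with $g_0=0$ and $\tau=\alpha k^{-s}$. If $\alpha\le1/4$ is a small enough positive constant, both rules belong to $\mathcal Q_s$. Moreover, $\tau^{2m}=\alpha^{2m}C_1^{-2sm}(\ln N)^{-sm}$.

**Part (ii).** We choose sample sizes $N_1<N_2<\cdots$ and signs recursively. Put $k_j=C_1\sqrt{\ln N_j}$ and $\tau_j=\alpha2^{-j}k_j^{-s}$. At stage $j$, let $g_0$ be the sum of the perturbations $\tau_lg_{k_l}^\pm$, $l<j$, already chosen. By (A.7), it satisfies (A.8) once $k_j\ge2T\bar\omega k_{j-1}$. For large $N_j$, Lemma A.4 supplies a sign for which the regret at sample size $N_j$ is at least $c_1N_j\tau_j^{2m}$.

We next check that later stages preserve this bound. Suppose two rules are both at least $1/(2K)$ and differ uniformly by a small amount $\varepsilon$. Their likelihood ratio for $N_j$ units lies between $(1-2K\varepsilon)^{N_jT}$ and $(1+2K\varepsilon)^{N_jT}$. Their posterior means differ by at most $C\varepsilon\,\mathbb E[|\lambda|\mid\mathbf y]$. Hence there is an $\varepsilon_j>0$ such that any further change of size at most $\varepsilon_j$ leaves a regret of at least $c_1N_j\tau_j^{2m}/2$.

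Choose $N_j$ so large that, in addition,
$$
\tau_j\le2^{-j}\min_{l<j}\varepsilon_l,\qquad a_{N_j}\le\tfrac12c_1(\alpha2^{-j})^{2m}C_1^{-2sm}.
$$
The Hölder and Lipschitz norms of the perturbations sum to at most $C\alpha$. For small $\alpha$, the limiting rule therefore belongs to $\mathcal Q_s$. It satisfies the asserted bound at every $N_j$.

**Part (iii).** Repeat the recursion with $\tau_j=\alpha2^{-j}e^{-1-\bar\omega k_j}$, requiring $k_j\ge j$ in place of the condition on $a_{N_j}$. By (A.7), the series converges uniformly on $|\operatorname{Im}\lambda|\le1$ and is bounded there by $\alpha$. The limiting rule is analytic and bounded by one on the strip. Its regret at $N_j$ is at least
$$\tfrac12c_1N_j\tau_j^{2m}\ge N_j\exp\big(-C\sqrt{\ln N_j}\big).\qquad\blacksquare$$

### A.2.3 Proof of Theorem 5.2

*Step 1: density estimation.* Shift the outcome vector $Y^{0:T}$ by $u\in\mathbb R^{T+1}$. By Assumption 2.2, the initial distribution and each feedback kernel change by at most $C\|u\|$ in total variation. The same is true of each Gaussian transition. Thus $\|p(\cdot+u)-p\|_1\le C\|u\|$.

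With cell width $\Delta=N^{-1/(T+3)}$, the histogram has $L_1$ bias at most $C\Delta$. At most $C(\ln N/\Delta)^{T+1}$ cells meet $[-\ln N,\ln N]^{T+1}$, and the remaining cells have total probability $O(1/N)$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\|\hat p-p\|_1\le C\Delta+C\big\{(\ln N/\Delta)^{T+1}/N\big\}^{1/2}+C/N\le CN^{-c}.
$$
Hence, outside an event of probability $CN^{-c}$, the training half satisfies
$$
\|\hat p-p\|_1+\|\hat\theta-\theta\|\le CN^{-c}. \tag{A.9}
$$
On the exceptional event, the conditional regret of a unit in the other half is $O(\ln^2N)$. This event contributes at most $CN^{1-c}$ to the compound regret. We now condition on a training half that satisfies (A.9).

*Step 2: application of Theorem 4.1.* Let a bar denote the model $(\hat\theta,\pi,q)$. The Kullback–Leibler divergence between the true and barred joint laws of $(\lambda,\mathcal Y)$ is at most $C\|\hat\theta-\theta\|^2$. By Pinsker's inequality, their total variation distance is at most $CN^{-c}$.

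The pair $(\pi,q)$ is feasible in the minimum-distance problem. The fitted density is therefore within $2\|\bar p-\hat p\|_1+1/N\le CN^{-c}$ of $\bar p$. Apply Theorem 4.1 to the barred and fitted models, and write $f=[\hat\mu]^{\ln N}$. Truncation does not increase the error when $|\bar\mu|\le\ln N$. The remaining events are handled by the Cauchy–Schwarz inequality and the sub-Gaussian tails. We obtain
$$
\bar{\mathbb E}(f-\lambda)^2=\bar{\mathbb E}\bar v+\bar{\mathbb E}(f-\bar\mu)^2
\le\big\{1+C(\ln N)^{-sm}\big\}\bar{\mathbb E}\bar v+CN^{-c}. \tag{A.10}
$$

*Step 3: return to the true parameter.* Let $g$ be any function of the history with $|g|\le\ln N$. The total variation bound and the Cauchy–Schwarz inequality give
$$
\big|\mathbb E(g-\lambda)^2-\bar{\mathbb E}(g-\lambda)^2\big|\le CN^{-c}.
$$
Taking $g=[\mu]^{\ln N}$ shows that $\bar{\mathbb E}\bar v\le\mathbb Ev+CN^{-c}$. Taking $g=f$ and using (A.10),
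$$
\mathbb E(f-\mu)^2=\mathbb E(f-\lambda)^2-\mathbb Ev\le C(\ln N)^{-sm}\,\mathbb Ev+CN^{-c}.
$$

The predictor (5) differs from the oracle forecast by $(f-\mu)+(\hat\rho-\rho)Y_T+(\hat\beta-\beta)X_T$. By (A.9), the last two terms have mean square at most $CN^{-c}$. Summing over the units in both halves completes the proof. $\blacksquare$
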